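\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\title{Learning Compositional Functions from Hard Data Alone:\\ A Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for parities, automata and compositions of permutations suggest that a long computation cannot be learned without easy examples or intermediate supervision. We show that this hardness does not survive a random perturbation of the target. Take \emph{any} composition of $k$ lookup tables on $N$ states in which the $i$-th input letter selects the $i$-th table, that is, any ordered read-once branching program. Resample each table entry independently with probability $\rho$. We prove that, over a fixed alphabet, the resulting function can be learned to error $\epsilon$ with probability $1-\delta$ in time $(Nk/\epsilon\delta)^{O(1/\rho)}$, from uniformly random inputs labeled only by the final output. The learner is a linear recurrent network of width at most $2N+1$, trained with one orthogonalized gradient step per layer. The exponent $1/\rho$ is optimal for statistical query algorithms, and learners with fixed features still need dimension exponential in $k$. We also revisit the $k$-fold composition task of Wang et al.\ (2025), whose statistical query complexity without easy data is $N^{\Omega(k)}$. It becomes learnable in polynomial time as soon as one entry of each hidden permutation is changed.
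\end{abstract}

\section{Introduction}

Models that must carry out a long chain of dependent steps are usually trained with help: short instances are mixed into the data, or intermediate results are revealed. A growing body of theory shows how much this help can be worth \cite{abbe23,kim25,raj26}. A representative result is due to Wang et al.\ \cite{wang25}, who study the product of $k$ input permutations interleaved with $k$ hidden permutations of $N$ elements. A statistical query (SQ) learner that sees only the $k$-fold product needs $N^{\Omega(k)}$ resources, whereas a transformer trained on easy-to-hard data needs $\poly(N,k)$.

Theorems of this kind exhibit hard targets. They leave open whether the hardness comes from composing many steps or from the exact structure of the examples, which are typically products in a group. At the opposite extreme, Cheng \cite{cheng26} recently proved that an automaton with a uniformly random transition table can be learned in polynomial time from end-to-end labels. That result does not cover targets with structure. In particular, it is consistent with large regions of hard instances around the known ones.

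Smoothed analysis \cite{st04} is designed to decide between these possibilities. An adversary chooses the computation, a small fraction of its description is resampled, and the learner must succeed with high probability whatever the adversary chose. We ask whether easy examples are still necessary in this model.

\paragraph{Our contributions.} We show that they are not, for every computation that reads its input once, in order, using polynomially many states.

\begin{enumerate}[leftmargin=*,itemsep=1mm]
\item \textbf{Gradient-based learning.} Theorem~\ref{thm:main} shows that every width-$N$, length-$k$ program, perturbed at any constant rate $\rho$, is learnable in time $\poly(N,k,1/\epsilon)$ from uniform end-to-end examples. We assume nothing about the adversary's tables or labels. Without the perturbation this class is cryptographically hard to learn \cite{dv21}.

\item \textbf{Structure of perturbed programs.} The main step is Theorem~\ref{thm:window}. Every function of the hidden state with non-negligible norm has inverse-polynomial correlation with a function of the last $O(\rho^{-1}\log (Nk))$ letters. This holds even when those letters are far from determining the state.

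\item \textbf{Lower bounds.} Theorem~\ref{thm:sq} shows that the exponent $1/\rho$ cannot be improved by an SQ learner. Theorem~\ref{thm:kernel} shows that perturbed programs are not approximable by any fixed feature space of subexponential dimension.

\item \textbf{The $k$-fold composition task.} Theorem~\ref{thm:kfold} treats the task of \cite{wang25} with general hidden maps. The exponent of $N$ is controlled by the longest run of consecutive bijections, however large $k$ is.
\end{enumerate}

\subsection{Related Work: Learning Automata and Compositions}

\paragraph{Worst-case hardness.} Automata are hard to learn from random examples under cryptographic assumptions \cite{kv94}. Assuming local pseudorandom generators, this remains true for uniform inputs \cite{dv21}. Unconditional SQ lower bounds are known for parities \cite{kearns98,blum94}, interleaved permutation products \cite{wang25} and semiautomata generated by transpositions \cite{gia25}.

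\paragraph{Average-case algorithms.} Freund et al.\ \cite{freund97} learn automata with random labels when the label of every prefix is shown. Angluin and Chen \cite{ac15} learn random automata when the state is shown. Learning a random automaton from one label per uniform word was posed as an open problem in \cite{aekr10,fr17} and solved by Cheng \cite{cheng26}, which is the work closest to ours. Cheng's learner uses second moments of suffix statistics at two window lengths, and a comparison of this type also appears in our analysis. There, one uniformly random table is used at every step. Here, as in \cite{wang25}, each step has its own tables, and all but a $\rho$ fraction of their entries are adversarial. Neither theorem formally contains the other.

\subsection{Related Work: Smoothed Analysis and Spectral Methods}

\paragraph{Smoothed learning.} Perturbing a product input distribution makes decision trees and DNFs learnable \cite{kst09}, but it does not help with long parities. We keep the inputs uniform and perturb the target. Parameter perturbations give guarantees for certain overcomplete hidden Markov models \cite{bcpv19}, while depth-three ReLU networks remain hard after such a perturbation \cite{dsv23}. We know of no earlier smoothed guarantee for branching programs.

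\paragraph{Spectral methods.} Our algorithm is assembled from known parts. These are the sequential truncation of tensor trains \cite{ose11}, its combination with local sketches \cite{hur23}, randomized range finding \cite{hmt11}, and orthogonalized gradient updates \cite{muon24}. As in the spectral learning of hidden Markov models \cite{hkz12}, guarantees for such methods normally \emph{assume} that certain moment matrices are well conditioned. Our contribution is to prove a condition of this kind for every perturbed program.

\section{Preliminaries}

\textbf{Notation.} The alphabet $\Sigma$ has size $r\ge2$, and $N\ge 2$. We write $x_{(s,i]}=(x_{s+1},\dots,x_i)$ and $t_+=\max(t,0)$. Distributions are row vectors, $e_a$ is a standard basis vector, and $\preceq$ is the positive semidefinite order. For a function on $\Sigma^k$, $\|f\|^2=\E f(x)^2$ with $x$ uniform. The letter $C$ denotes a sufficiently large absolute constant. Running times count arithmetic operations.

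\subsection{The Smoothed Composition Task}

\begin{definition}[Program]
A program of width $N$ and length $k$ consists of a start state $q_0\in[N]$ and tables $\pi_{i,a}:[N]\to[N]$ for $i\in[k]$ and $a\in\Sigma$. On input $x\in\Sigma^k$ its states are $q_i=\pi_{i,x_i}(q_{i-1})$. Together with a labeling $\ell:[N]\to[-1,1]$ it computes
\[
f(x)=\ell(q_k)=(\ell\circ\pi_{k,x_k}\circ\cdots\circ\pi_{1,x_1})(q_0).
\]
\end{definition}

The tables with index $i$ form \emph{layer} $i$. Every $N$-state automaton, restricted to words of length $k$, is a program.

\begin{definition}[$\rho$-perturbation]
Fix a base program $\bar\pi$, a rate $\rho\in(0,1]$ and distributions $\kappa_1,\dots,\kappa_k$ on $[N]$. Independently for each $(i,a,q)$, the entry $\pi_{i,a}(q)$ is drawn from $\kappa_i$ with probability $\rho$ and equals $\bar\pi_{i,a}(q)$ otherwise. The start state is unchanged.
\end{definition}

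The reader may take each $\kappa_i$ to be uniform. The labeling is arbitrary and may be chosen after the perturbation. The learner knows $N,k,\Sigma,\rho$ and nothing else about the target. It receives independent examples $(x,y)$ with $x$ uniform on $\Sigma^k$, $|y|\le1$ and $\E[y\mid x]=f(x)$. This covers both noiseless and noisy labels. The goal is to find $\hat f$ with $\|\hat f-f\|^2\le\epsilon$. If $f$ is $\pm1$-valued, the sign of such an $\hat f$ has classification error at most $\epsilon$.

\subsection{Network Architecture}

The learner is a linear recurrent network with input-dependent transitions, which reads $x$ from right to left:
\begin{equation}\label{eq:net}
h_k=1,\qquad \zeta_i=\sqrt r\,e_{x_i}\otimes h_i,\qquad h_{i-1}=W_i\zeta_i,\qquad \hat f(x)=\langle\psi,h_0\rangle .
\end{equation}
Here $h_i\in\R^{d_i}$ is a function of $x_{(i,k]}$, and the parameters are $W_i\in\R^{d_{i-1}\times rd_i}$ and $\psi\in\R^{d_0}$. Width $N$ suffices to express any program: for $i<k$, let the $q$-th coordinate of $h_i$ be the label reached from state $q$ at time $i$.

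\section{Lower Bounds}

We first record two limits on what a smoothed guarantee can say. Both are proved in Appendix~\ref{app:lb}.

An SQ learner \cite{kearns98} submits functions $g(x,y)\in[-1,1]$ and receives $\E g(x,y)$ up to an adversarial error $\tau$. A short hard instance has a fair chance of escaping the perturbation, and this forces an exponential dependence on $1/\rho$.

\begin{theorem}\label{thm:sq}
Let $N=r=2$, $\rho\le1/2$ and $k=\lfloor\log_2(1/(2\delta))/(8\rho)\rfloor\ge1$. Suppose an SQ learner makes $n$ queries of tolerance $\tau$ and, for every base program and labeling, achieves error at most $1/4$ with probability at least $1-\delta$. Then
\[
n/\tau^2\ge\tfrac14(2\delta)^{-1/(8\rho)}-1 .
\]
\end{theorem}

One might suspect that a perturbed program forgets its input after about $1/\rho$ steps, which would make learning trivial. It need not. The resampled entries are fixed once and for all, so two runs in different states can stay apart for $\Omega(N)$ steps.

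\begin{theorem}\label{thm:kernel}
Let the $\kappa_i$ be uniform and let the labels be independent uniform signs. For every $\rho$ and every linear space $V$ of functions on $\Sigma^k$, there is a base program for which
\[
\E\min_{g\in V}\|f-g\|^2\ \ge\ 1-\frac{k}{N}-\frac{\dim V}{r^k}.
\]
\end{theorem}

For $k\le N/4$, error $1/2$ therefore requires $r^k/4$ fixed features. This rules out regression on a short suffix or on low-degree monomials. The features have to be learned.

\section{Upper Bound for Gradient-based Learning}

\subsection{Training Procedure}

We train the layers of \eqref{eq:net} in the order $i=k,\dots,1$. When layer $i$ is trained, the first $i-1$ steps of the program are still unknown. We stand in for them with a \emph{probe}, a random embedding $a_i(u)\in\R^d$ of the window $u=x_{((i-1-L)_+,\,i-1]}$ of at most $L$ preceding letters. The loss of stage $i$ is the squared error on the end-to-end label,
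\[
\mathcal L_i(W)=\frac1{2M}\sum_{(x,y)}\big(y-\langle a_i(u),W\zeta_i\rangle\big)^2,\qquad W\in\R^{d\times rd_i},
\]
summed over a batch of $M$ examples. For $B\in\R^{d\times n}$, let $\orth(B)$ be the factor $V^\top$ in a thin singular value decomposition of $B$. We use only that it has $\min(d,n)$ orthonormal rows whose span contains the rows of $B$.

\begin{algorithm}[h]
\caption{Training Algorithm (Hard Data Only)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} window length $L$, batch size $M$. Set $d=2N+1$.
\For{$i=k,\dots,1$}
\State Draw $a_i(u)\sim\mathcal N(0,I_d)$ independently for each value $u$ of the window.
\State Draw $M$ fresh examples and set $W_i\gets\orth\big(-\nabla\mathcal L_i(0)\big)$.
\EndFor
\State Draw $M$ fresh examples and set $\psi\gets\frac1M\sum_{(x,y)}y\,h_0(x)$. \Comment{One gradient step from $\psi=0$}
\State \textbf{Output:} the network $\hat f$.
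\end{algorithmic}
\end{algorithm}

\subsection{Main Theorem}

\begin{theorem}[Guarantee for Algorithm~\ref{alg}]\label{thm:main}
Let $\epsilon,\delta\in(0,1/2)$, and set
\[
L=\Big\lceil\frac C\rho\log\frac{Nk}{\epsilon\delta}\Big\rceil,\qquad M=\Big\lceil r^{L+1}\Big(\frac{Nk}{\epsilon\delta}\Big)^{C}\Big\rceil .
\]
For every base program, all $\kappa_1,\dots,\kappa_k$ and every choice of labeling, Algorithm~\ref{alg} returns a network with $\|\hat f-f\|^2\le\epsilon$. This holds with probability at least $1-\delta$ over the perturbation, the examples and the probes. The running time and the number of examples are
\[
\Big(\frac{Nk}{\epsilon\delta}\Big)^{O(\rho^{-1}\log r)} .
\]
\end{theorem}

\begin{remark}
The proof uses the examples only through the accuracy of estimates of the form $\E[y\,\phi(x)]$, where $\E\phi^2$ is polynomially bounded with high probability. Clipping $\phi$ at level $t$ changes such an expectation by at most $\E\phi^2/t$. The algorithm can therefore be run with statistical queries at the same cost, and Theorem~\ref{thm:sq} shows that the order $1/\rho$ of its exponent is optimal in that model.
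\end{remark}

\subsection{Proof Sketch}

Let $\mu_i$ be the law of $q_i$ for a fixed program and a uniform input. For $s\le i$, let $p_{s,i}(u)$ be the law of $q_i$ given $x_{(s,i]}=u$. Define
\[
D_i=\diag(\mu_i),\qquad G_{s,i}=\E_u\big[p_{s,i}(u)^\top p_{s,i}(u)\big].
\]
For $\phi\in\R^N$, the number $\phi^\top D_i\phi$ is the second moment of $\phi(q_i)$. The number $\phi^\top G_{s,i}\phi$ is the second moment of its best prediction from the window $x_{(s,i]}$. For a long parity the first can be one while the second is zero. Perturbation rules this out.

\begin{theorem}[Short windows detect every function of the state]\label{thm:window}
Let $\eta,\delta\in(0,1/2)$, let $L\ge C\rho^{-1}\log(Nk/(\eta\delta))$ be an integer, and let $\Lambda=2^{12}N^4k/\eta^3$. For every base program, with probability at least $1-\delta$ over the perturbation,
\begin{equation}\label{eq:window}
D_i\preceq\Lambda\,G_{(i-L)_+,\,i}+\eta I\qquad\text{for all }0\le i\le k.
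\end{equation}
\end{theorem}

\subsubsection{Step 1: Comparing Two Windows}

The matrix $G_{s,i}$ is the joint law of two runs that read independent letters until time $s$ and the same letters afterwards. Its off-diagonal part $\nu_s$ describes the runs that have not merged, and $D_i-G_{s,i}$ is the graph Laplacian with weights $\nu_s$. Let $m_s$ be the total mass of $\nu_s$. For a long window $(s,i]$ and a shorter window $(t,i]$ we prove two facts.

First, $\nu_s$ and $\nu_t$ are proportional up to an exponentially small error, because a pair of runs that has not merged forgets where it started (Lemma~\ref{lem:forget}). Second, either $m_s$ is already negligible or $m_t-m_s$ is at least inverse polynomial (Lemma~\ref{lem:gap}). To prove the second fact we fix a word and change one letter at a time. Each change brings in a table that none of the others uses, so each has an independent chance of moving the law of the state.

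By the first fact, the Laplacians cancel in $m_tG_{s,i}-m_sG_{t,i}$, leaving $(m_t-m_s)D_i$. By the second, this multiple of $D_i$ is large enough to give \eqref{eq:window}. Appendix~\ref{app:window} has the details.

\subsubsection{Step 2: Training the Layers}

At time $i-1$ there are only $N$ possible continuations of the computation, one for each state. The rows of the gradient in stage $i$ are random combinations of these continuations. By \eqref{eq:window}, they miss no direction that carries noticeable weight.

A naive error analysis would lose a factor $\Lambda$ in each of the $k$ stages. Orthogonalization avoids this. Each stage applies an orthogonal projection to the target, and the projected target still depends on the prefix only through the state. The errors of the stages therefore add. Appendix~\ref{app:train} has the details.

\section{The $k$-fold Composition Task without Easy Data}

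In the task of \cite{wang25}, the input consists of uniform permutations $\sigma_1,\dots,\sigma_k$ of $[N]$ and a uniform $x\in[N]$. The label is
\[
f_\pi(\sigma,x)=(\sigma_k\circ\pi_k\circ\cdots\circ\sigma_1\circ\pi_1)(x)
\]
for hidden permutations $\pi_i$. Theorem~\ref{thm:main} does not apply, since the alphabet has size $N!$ and all tables of a layer share the same hidden map. However, the inputs now do the mixing themselves, and we obtain a guarantee with no randomness in the target.

\begin{theorem}\label{thm:kfold}
Let $\pi_1,\dots,\pi_k:[N]\to[N]$ be arbitrary maps, each taking at least three values. Suppose that at most $b$ consecutive ones are bijections. Given $b$, the function $f_\pi$ can be learned to classification error $\epsilon$, with probability $1-\delta$, from $k$-fold examples alone in time $N^{O(b+1)}\poly(k,1/\epsilon,\log(1/\delta))$.
\end{theorem}

The proof is in Appendix~\ref{app:kfold}. For $b=k$ the exponent has the same order as in the $N^{\Omega(k)}$ lower bound of \cite{wang25}. At the other end, let $N\ge4$ and change one arbitrary entry of each hidden permutation. This gives $b=0$, and by a union bound it alters the label on at most a $k/N$ fraction of inputs. Every target in the hard class of \cite{wang25} is thus within distance $k/N$ of a class that is learnable in polynomial time.

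\section{Discussion and Future Directions}

\paragraph{When is easy data needed?} In the standard SQ-hard examples every step is a bijection. The state becomes uniform, and conditioning on recent letters leaves it uniform. Once steps lose a little information, recent letters leave a faint trace on the state. Our learners use this trace to recover the last step, then the one before it, and so on. End-to-end labels then supply the sequence of easy subproblems that a curriculum would otherwise provide.

\paragraph{Size of the perturbation.} In Theorem~\ref{thm:main} the perturbed program is close to the base program entry by entry. For $k\gg1/\rho$ the two functions can be far apart, and it is the perturbed function that is learned. Our constants are large and we have not optimized them. Theorem~\ref{thm:sq} forces the exponent $1/\rho$ only on $1/\delta$, and we do not know whether it is also needed on $N$ and $k$.

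\paragraph{Shared tables.} Our proofs use the independence of different layers. They do not cover a worst-case automaton whose single table is perturbed once and then reused at every step. The smoothed complexity of that problem is left open.

\paragraph{Transformers.} The network \eqref{eq:net} is a product of input-dependent matrices, so it can be evaluated in $O(\log k)$ rounds of matrix multiplication. It is not a softmax transformer, and it is trained one layer at a time. It would be interesting to know whether ordinary transformer training can exploit the signal in Theorem~\ref{thm:window}.

\appendix

\section{Lower Bounds}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Each of the $2^k$ parities $\chi_S$ is computed by a width-two program with $4k$ entries. Since $1-\rho\ge4^{-\rho}$ for $\rho\le1/2$, no entry is resampled with probability at least $2^{-8\rho k}\ge2\delta$. Hence the learner succeeds with probability at least $1/2$ on each unperturbed parity.

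The rest is the standard argument \cite{kearns98,blum94}. For $y=\pm1$, write a query as $g_0(x)+y\,g_1(x)$ with $|g_1|\le1$, and let the oracle answer $\E g_0$ whenever this is valid. Fix the learner's coins and consider the run in which every answer is $\E g_0$. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ parities. Distinct parities are at distance $\sqrt2$, so the output of this run is within distance $1/2$ of at most one of them. The learner therefore succeeds on at most $n\tau^{-2}+1$ parities. Averaging over its coins gives $n\tau^{-2}+1\ge2^{k-1}\ge\frac14(2\delta)^{-1/(8\rho)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Draw the base program uniformly, so that the perturbed program is also uniform. Let $K_i(x,x')$ be the probability that inputs $x$ and $x'$ lead to the same state at time $i$. Then $K_0=1$ and $K_i=\frac1N+(1-\frac1N)\1\{x_i=x_i'\}K_{i-1}$. Since the labels are independent signs,
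\[
\E f(x)f(x')=K_k(x,x')=\Big(1-\frac1N\Big)^k\1\{x=x'\}+\frac1N\sum_{j=1}^k\Big(1-\frac1N\Big)^{k-j}\1\{x_{(j,k]}=x'_{(j,k]}\}.
\]
View these kernels as operators on $L^2(\Sigma^k)$. The kernel $\1\{x=x'\}$ is $r^{-k}I$, and each other indicator is positive semidefinite with trace one. If $\Pi$ is the projection onto $V$, then $\E\|\Pi f\|^2=\tr(\Pi K_k)\le r^{-k}\dim V+k/N$. As $\|f\|=1$, the claim holds on average over base programs, and hence for one of them.
\end{proof}

\section{Structure of Perturbed Programs}\label{app:window}

This appendix proves Theorem~\ref{thm:window}. Fix $T\ge1$ and $i\ge2T$, and put $s=i-2T$ and $t=i-T$. Let $\Omega$ be the set of ordered pairs of distinct states. For $j\in\{s,t\}$, let $\nu_j$ be the restriction of the matrix $G_{j,i}$ to $\Omega$, regarded as a measure, and let
\[
m_j=\|\nu_j\|_1=1-\E_u\|p_{j,i}(u)\|_2^2 .
\]

\subsection{Unmerged Pairs Forget Their Origin}

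\begin{lemma}\label{lem:forget}
$\E\|m_t\nu_s-m_s\nu_t\|_1\le3N^2e^{-\rho T/400}$.
\end{lemma}

\begin{proof}
For a layer $j$ and $z,w\in\Omega$, let $Q_j(z,w)$ be the fraction of letters $a$ for which $\pi_{j,a}$ maps the pair $z$ to the pair $w$. This matrix is substochastic. Put
\[
Q=Q_{t+1}\cdots Q_i,\qquad R=Q\otimes Q=(Q_{t+1}\otimes Q_{t+1})\cdots(Q_i\otimes Q_i).
\]
Thus $R$ describes two pairs that read independent words, with the process killed when either pair merges. For $\xi=(z,z')\in\Omega^2$, write $\xi^*=(z',z)$ and $A_\xi=R(\xi,\cdot)-R(\xi^*,\cdot)$.

\emph{Reduction to $A_\xi$.} Two runs that have merged and read the same letters stay merged. Hence $\nu_j=\alpha_jQ$ for $j\in\{s,t\}$, where $\alpha_j$ is the restriction of $G_{j,t}$ to $\Omega$. It follows that
\[
\nu_s\otimes\nu_t-\nu_t\otimes\nu_s=\sum_{z,z'}\alpha_s(z)\alpha_t(z')A_{(z,z')}.
\]
Summing the left side over its second coordinate gives $m_t\nu_s-m_s\nu_t$. The measures $\alpha_s,\alpha_t$ have mass at most one and are independent of the layers in $(t,i]$. Also $\|A_\xi\|_1\le N^2\|A_\xi\|_2$. It therefore suffices to prove, for every fixed $\xi$, that
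\begin{equation}\label{eq:A}
\E\|A_\xi\|_2^2\le6e^{-\rho T/200}.
\end{equation}

\emph{Revealing two words.} We have $R(\xi^*,\omega)=R(\xi,\omega^*)$, so $A_\xi(\omega^*)=-A_\xi(\omega)$ and
\[
\|A_\xi\|_2^2=2\sum_{\omega\in\Omega^2}R(\xi,\omega)A_\xi(\omega).
\]
Draw two independent uniform words $u',v'$ for the layers in $(t,i]$. Let $\omega'$ be the result of running the first pair of $\xi$ on $u'$ and the second pair on $v'$. The last sum equals $\E_{u',v'}A_\xi(\omega')$, where $A_\xi$ is taken to be zero outside $\Omega^2$.

Let $\mathcal F$ be generated by $u'$, $v'$ and the full tables $\pi_{j,u'_j}$ and $\pi_{j,v'_j}$ for $j\in(t,i]$. We call $u'_j$ and $v'_j$ the \emph{revealed} letters of layer $j$. Since $\omega'$ is determined by $\mathcal F$,
\begin{equation}\label{eq:cond}
\E\|A_\xi\|_2^2\le2\,\E\big\|\E[A_\xi\mid\mathcal F]\big\|_1 .
\end{equation}
Given $\mathcal F$, the entries of the unrevealed tables are still independent and have their original laws. With $K_j=\E[Q_j\otimes Q_j\mid\mathcal F]$, this gives
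\[
\E[A_\xi\mid\mathcal F]=(e_\xi-e_{\xi^*})K_{t+1}\cdots K_i .
\]
Call a layer \emph{open} if it has an unrevealed letter. Layers are open independently, each with probability at least $1/2$. In an open layer at least a third of the letters are unrevealed.

\emph{A coupling.} Let $n=\lceil13/\rho\rceil$, and let $K$ be the product of the $K_j$ over a segment of consecutive layers containing $2n$ open ones. We claim that
\begin{equation}\label{eq:couple}
\|K(\omega,\cdot)-K(\tilde\omega,\cdot)\|_1\le\tfrac32\qquad\text{for all }\omega,\tilde\omega\in\Omega^2 .
\end{equation}
We move four walkers through the segment, using the same randomness for every starting position. At layer $j$, draw independent uniform letters $u_j,v_j$. Walkers $1,2$ read $u_j$ and walkers $3,4$ read $v_j$. Each walker also receives its own coin, which is heads with probability $\rho$, and its own sample from $\kappa_j$. A walker at state $q$ that reads letter $a$ follows the first of these rules that applies.
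\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item If $a$ is revealed, it moves to $\pi_{j,a}(q)$.
\item If it is walker $3$ or $4$, and walker $1$ or $2$ is also at $q$ and reads $a$, it copies the move of the first such walker.
\item It moves to its sample if its coin is heads, and to $\bar\pi_{j,a}(q)$ otherwise.
\end{enumerate}
While the configuration lies in $\Omega^2$, walkers that use the same unrevealed entry move together, and distinct unrevealed entries receive independent values with the correct laws. So this process, killed on leaving $\Omega^2$, has kernel $K$. The rules also define the process without killing, which we examine first.

Say that a walker \emph{refreshes} at layer $j$ if its letter is unrevealed, $u_j\ne v_j$, and its coin is heads. It then moves to its sample, wherever the four walkers were. At an open layer this has probability at least $\frac13\cdot\frac12\cdot\rho$. Let $\mathcal E$ be the event that walkers $1$ and $2$ each refresh in one of the first $n$ open layers, and walkers $3$ and $4$ each refresh in one of the last $n$. Then
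\[
\Pr[\mathcal E^c]\le4(1-\rho/6)^n\le4e^{-13/6}<\tfrac12 .
\]
The moves of walkers $1$ and $2$ do not depend on any other walker. The moves of walkers $3$ and $4$ depend on no other walkers than $1$ and $2$. On $\mathcal E$, the final configuration is therefore the same for every starting position.

Now $K(\omega,\cdot)$ is the expectation of the point mass at the final configuration, multiplied by the indicator that the process started at $\omega$ was not killed. On $\mathcal E$, these random measures for $\omega$ and $\tilde\omega$ sit at the same point, so they differ by at most $1$ in $\ell_1$. Otherwise they differ by at most $2$. This proves \eqref{eq:couple}.

\emph{Contraction.} Call a signed measure $\alpha$ on $\Omega^2$ antisymmetric if $\alpha(\omega^*)=-\alpha(\omega)$. Such a measure equals $\frac12\sum_\omega\alpha(\omega)(e_\omega-e_{\omega^*})$, so \eqref{eq:couple} gives $\|\alpha K\|_1\le\frac34\|\alpha\|_1$. Each $K_j$ satisfies $K_j(\omega^*,\tilde\omega^*)=K_j(\omega,\tilde\omega)$, so it preserves antisymmetry. Being substochastic, it does not increase $\ell_1$ norms. If $O$ is the number of open layers, we conclude that
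\[
\big\|\E[A_\xi\mid\mathcal F]\big\|_1\le2\,(3/4)^{\lfloor O/(2n)\rfloor}\le\tfrac83\,(1-\rho/100)^{O},
\]
where we used $2n\le28/\rho$. Finally, $\E(1-\rho/100)^O\le(1-\rho/200)^T$. Together with \eqref{eq:cond}, this proves \eqref{eq:A}.
\end{proof}

\subsection{A Longer Window Reveals More}

\begin{lemma}\label{lem:bern}
Let $Y=\sum_{q=1}^Nc_qX_q$, where $c_q\ge0$ and the $X_q\in\{0,1\}$ are independent with $\Pr[X_q=0]\ge\rho/2$. If $\theta>0$ and $v\ge4N\theta$, then $\Pr[|Y-v|<\theta]\le1-\rho/4$.
\end{lemma}

\begin{proof}
Let $H=\{q:c_q\ge2\theta\}$. If $X_q=0$ for all $q\in H$, then $Y\le2N\theta\le v-\theta$. So we are done if this event has probability at least $1/2$.

Otherwise, add elements of $H$ one at a time to a set $H'$, until the probability $\beta$ that $X$ vanishes on $H'$ first drops below $1/2$. Then $\rho/4\le\beta<1/2$. Condition on the variables outside $H'$. The value of $Y$ when $X$ vanishes on $H'$ is at least $2\theta$ below its value in every other outcome. So the event $|Y-v|<\theta$ excludes either that outcome or all the others. Its probability is at most $\max(\beta,1-\beta)\le1-\rho/4$.
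\end{proof}

\begin{lemma}\label{lem:gap}
Let $\eta\in(0,1/2)$. With probability at least $1-4\eta^{-1}e^{-\rho T/4}$, either $m_s\le\eta$ or
\[
m_t-m_s\ge\frac{\eta^3}{2^{12}N^4T}.
\]
\end{lemma}

\begin{proof}
Condition on layers $1,\dots,s$, and write $p(u)=p_{s,i}(u)$ for $u=(u_{s+1},\dots,u_i)$. The vector $\bar p(u)=p_{t,i}(u_{(t,i]})$ is the conditional expectation of $p(u)$ given the last $T$ letters. Hence
\[
m_t-m_s=\E_u\|p(u)\|_2^2-\E_u\|\bar p(u)\|_2^2=\E_u\|p(u)-\bar p(u)\|_2^2 .
\]
Fix a cyclic permutation $a\mapsto a^+$ of $\Sigma$. For $j\in(s,t]$, let $u^{(j)}$ be $u$ with $u_j$ replaced by $u_j^+$. This word is uniform and satisfies $\bar p(u^{(j)})=\bar p(u)$. By the triangle inequality,
\begin{equation}\label{eq:infl}
\sum_{j=s+1}^t\E_u\|p(u^{(j)})-p(u)\|_2^2\le4T(m_t-m_s).
\end{equation}

Set $\theta=\eta/(16N^2)$. Call $u$ \emph{spread} if $1-\|p(u)\|_2^2\ge\eta/2$. Call it \emph{stuck} if it is spread and $\|p(u^{(j)})-p(u)\|_\infty<\theta$ for all $j\in(s,t]$. We claim that each fixed $u$ is stuck with probability at most $(1-\rho/4)^T$.

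Condition on the tables $\pi_{j,u_j}$ for all $j\in(s,i]$. They determine $p(u)$, and we may assume that $u$ is spread. The largest entry of $p(u)$ is then at most $1-\eta/4$. So there are two states at which $p(u)$ is at least $\eta/(4N)=4N\theta$.

The only randomness left in $p(u^{(j)})$ is the table $\pi_{j,u_j^+}$, and these tables are independent for different $j$. Fix $j$. For each of the two states just found, consider the set of states at time $j$ that the letters $u_{(j,i]}$ carry to it. The two sets are disjoint, so one of them, say $S$, has $\kappa_j(S)\le1/2$. The corresponding entry of $p(u^{(j)})$ is
\[
\sum_qc_q\,\1\{\pi_{j,u_j^+}(q)\in S\},\qquad\text{where } c=p_{s,j-1}(u_{(s,j-1]}).
\]
The indicators are independent, and each vanishes with probability at least $\rho/2$. By Lemma~\ref{lem:bern}, this entry is within $\theta$ of the same entry of $p(u)$ with probability at most $1-\rho/4$. Multiplying over $j$ proves the claim.

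By Markov's inequality, with probability at least $1-4\eta^{-1}e^{-\rho T/4}$ at most an $\eta/4$ fraction of words are stuck. Suppose this holds and $m_s>\eta$. Then at least an $\eta/2$ fraction of words are spread, so at least an $\eta/4$ fraction are spread but not stuck. The left side of \eqref{eq:infl} is therefore at least $\eta\theta^2/4$, which gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}

If $i\le L$, then \eqref{eq:window} holds because $G_{0,i}=D_i$. Otherwise let $T=\lfloor L/2\rfloor\le k$, and define $s,t$ as above. By Jensen's inequality $G_{i-L,i}\succeq G_{s,i}$, so it suffices to prove $D_i\preceq\Lambda G_{s,i}+\eta I$.

For $j\in\{s,t\}$, the matrix $G_{j,i}$ is symmetric with row sums $\mu_i$. For every $\phi\in\R^N$ we thus have
\[
\phi^\top(D_i-G_{j,i})\phi=\frac12\sum_{(q,q')\in\Omega}\nu_j(q,q')(\phi_q-\phi_{q'})^2 .
\]
Since $\frac12(\phi_q-\phi_{q'})^2\le\|\phi\|_2^2$, this yields
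\begin{align}
D_i-G_{s,i}&\preceq m_sI,\label{eq:lap1}\\
m_t(D_i-G_{s,i})-m_s(D_i-G_{t,i})&\preceq\|m_t\nu_s-m_s\nu_t\|_1\,I.\label{eq:lap2}
\end{align}
Suppose that the conclusion of Lemma~\ref{lem:gap} holds and that $\|m_t\nu_s-m_s\nu_t\|_1\le\eta/\Lambda$. If $m_s\le\eta$, we are done by \eqref{eq:lap1}. Otherwise $m_t-m_s\ge1/\Lambda$, and \eqref{eq:lap2} gives
\[
\Lambda^{-1}D_i\preceq(m_t-m_s)D_i\preceq m_tG_{s,i}-m_sG_{t,i}+\frac\eta\Lambda I\preceq G_{s,i}+\frac\eta\Lambda I,
\]
as required. By Lemmas~\ref{lem:forget} and~\ref{lem:gap} and Markov's inequality, our suppositions fail for some $i$ with probability at most
\[
k\big(4\eta^{-1}e^{-\rho T/4}+3N^2\Lambda\eta^{-1}e^{-\rho T/400}\big).
\]
This is at most $\delta$ when $C$ is large enough. \qed

\section{Upper Bound: Analyzing the Training Algorithm}\label{app:train}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:window} with $\eta=\epsilon/(2Nk)$ and failure probability $\delta/2$. Fix a program satisfying \eqref{eq:window}, and any labeling.

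\emph{The errors add.} Each $W_i$ has orthonormal rows, and $x_i$ is independent of $h_i$. By downward induction, $\E_x h_ih_i^\top=I$ and $\E_x\zeta_i\zeta_i^\top=I$. Also $d_i\le d$ for all $i$. Let $\Pi_i$ be the orthogonal projection of $L^2(\Sigma^k)$ onto the functions of the form $\langle c(x_{(0,i]}),h_i\rangle$ with $c$ arbitrary. Then $\Pi_k=I$, and the range of $\Pi_{i-1}$ lies in the range of $\Pi_i$. Since $\hat f$ lies in the range of $\Pi_0$,
\begin{equation}\label{eq:pyth}
\|f-\hat f\|^2=\sum_{i=1}^k\|\Pi_if-\Pi_{i-1}f\|^2+\|\psi-\E_x[fh_0]\|_2^2 .
\end{equation}

\emph{One stage.} Fix $i$ and the outcome of the earlier stages. Let $g_q(x_{(i-1,k]})$ be the label reached from state $q$ at time $i-1$. Let $F\in\R^{N\times rd_i}$ have rows $F_q=\E_x[g_q\zeta_i^\top]$. By Bessel's inequality each row has norm at most one. The range of $\Pi_i$ also consists of the functions $\langle c(x_{(0,i-1]}),\zeta_i\rangle$, so
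\[
\Pi_if=F_{q_{i-1}}\zeta_i,\qquad\Pi_{i-1}f=F_{q_{i-1}}W_i^\top W_i\zeta_i .
\]
Put $Z=F(I-W_i^\top W_i)$, so that $\|Z\|_F^2\le N$. With $s=(i-1-L)_+$, inequality \eqref{eq:window} gives
\begin{equation}\label{eq:stage}
\|\Pi_if-\Pi_{i-1}f\|^2=\tr(Z^\top D_{i-1}Z)\le\Lambda\tr(Z^\top G_{s,i-1}Z)+\eta N .
\end{equation}

The window takes $m\le r^L$ values. Let $P\in\R^{m\times N}$ have rows $p_{s,i-1}(u)$, and let $A\in\R^{d\times m}$ have columns $a_i(u)$. Then $G_{s,i-1}=P^\top P/m$. The matrix $\hat B=-\nabla\mathcal L_i(0)$ is the batch average of $y\,a_i(u)\zeta_i^\top$, and its mean given $A$ is $B=APF/m$. The rows of $\hat B$ lie in the row space of $W_i$, so
\[
\|APZ\|_F=m\big\|(B-\hat B)(I-W_i^\top W_i)\big\|_F\le m\|B-\hat B\|_F .
\]
Let $U$ have orthonormal columns spanning the column space of $P$, and let $n\le N$ be their number. Then $X=AU$ is a $d\times n$ standard Gaussian matrix. It has full column rank almost surely, so its pseudoinverse satisfies $U^\top PZ=X^+APZ$. Hence
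\begin{equation}\label{eq:sketch}
\tr(Z^\top G_{s,i-1}Z)=\frac1m\|U^\top PZ\|_F^2\le r^L\,\|X^+\|_F^2\,\|B-\hat B\|_F^2 .
\end{equation}

\emph{Sampling errors.} The mean of the inverse Wishart distribution is $\E(X^\top X)^{-1}=I_n/(d-n-1)$ for $d\ge n+2$; see \cite{hmt11}. As $d=2N+1$, it follows that $\E\|X^+\|_F^2\le1$. Since $|y|\le1$, taking expectations over the probe and the batch gives
\[
\E\|B-\hat B\|_F^2\le\frac1M\E\big[\|a_i(u)\|_2^2\|\zeta_i\|_2^2\big]\le\frac{rd^2}M,\qquad\E\|\psi-\E_x[fh_0]\|_2^2\le\frac dM .
\]
Let $\gamma=\delta/(6k)$. By Markov's inequality, with probability at least $1-(2k+1)\gamma\ge1-\delta/2$, none of these $2k+1$ quantities exceeds $1/\gamma$ times its bound. Combining \eqref{eq:pyth}, \eqref{eq:stage} and \eqref{eq:sketch} then gives
\[
\|f-\hat f\|^2\le\frac{k\Lambda r^{L+1}d^2}{\gamma^2M}+\frac d{\gamma M}+\frac\epsilon2\le\epsilon
\]
for the stated $M$. The algorithm uses $(k+1)M$ examples and $M\poly(N,k,r)$ operations.
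\end{proof}

\section{The $k$-fold Composition Task}\label{app:kfold}

\begin{proof}[Proof of Theorem~\ref{thm:kfold}]
The learner extends $x$ at random to a uniform permutation $\sigma_0$ with $\sigma_0(1)=x$. Put $q_0=1$ and $q_i=\pi_i(\sigma_{i-1}(q_{i-1}))$. The label is $y=S_i(q_i)$, where
\[
S_i=\sigma_k\circ\pi_k\circ\cdots\circ\sigma_{i+1}\circ\pi_{i+1}\circ\sigma_i .
\]
We recover $\pi_k,\pi_{k-1},\dots$ in turn. Suppose $\pi_{i+1},\dots,\pi_k$ are known, so that $S_i$ can be evaluated.

\emph{Observing the state.} A uniform permutation maps any two distinct points to a uniform pair of distinct points. So $S_i$ separates any two distinct points with the same probability $s_i$. This number can be computed: it is the product over $j>i$ of the fraction of distinct pairs that $\pi_j$ separates. If $s_i\le\epsilon$, we output the predictor $S_i(1)$, whose error is at most $\epsilon$. Otherwise, for every state $v$ and every event $\mathcal E$ determined by $\sigma_0,\dots,\sigma_{i-1}$,
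\[
\Pr[S_i(v)=y\mid\mathcal E]=1-s_i+s_i\Pr[q_i=v\mid\mathcal E].
\]
By Hoeffding's inequality, we can estimate the law of $q_i$ given $\mathcal E$ to within $1/(40N)$ in each entry. This takes $\poly(N,1/\epsilon,1/\Pr[\mathcal E])$ examples, times the logarithm of the inverse failure probability.

\emph{Conditioning on entries.} A \emph{pattern} consists of an index $j$ with $(i-1-b)_+\le j\le i-1$, together with states $a_j,\dots,a_{i-1}$ and $c_j,\dots,c_{i-2}$. For $c\in[N]$, let $R_c$ be the law of $q_i$ given that
\[
\sigma_t(a_t)=c_t\quad(j\le t\le i-2),\qquad\sigma_{i-1}(a_{i-1})=c .
\]
There are $N^{O(b+1)}$ such events, and each has probability at least $N^{-b-1}$. We estimate $R_c$ for all of them.

The permutations remain independent under this conditioning. If $q_t$ has law $p$, then given $\sigma_t(a)=c$ the state $\sigma_t(q_t)$ has law
\begin{equation}\label{eq:beta}
\beta e_c+(1-\beta)\tfrac1N\1,\qquad\text{where }\beta=\frac{Np(a)-1}{N-1}.
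\end{equation}
Taking $t=i-1$, we find that each pattern has a number $\beta$ such that
\begin{equation}\label{eq:diff}
R_c-R_{c'}=\beta\,\big(e_{\pi_i(c)}-e_{\pi_i(c')}\big)\qquad\text{for all }c,c'.
\end{equation}

Some pattern has $\beta=-1/(N-1)$. To see this, let $j<i$ be the last index at which $\pi_j$ is not a bijection, or $j=0$ if there is none. Then $i-1-j\le b$. Choose for $a_j$ a value that $q_j$ never takes, so that \eqref{eq:beta} gives $\beta=-1/(N-1)$ at time $j$. For $j<t<i$, choose $c_{t-1}$ arbitrarily and let $a_t=\pi_t(c_{t-1})$. Since $\pi_t$ is a bijection, $q_t$ equals $a_t$ with probability $\beta+(1-\beta)/N$. So \eqref{eq:beta} returns the same $\beta$ at time $t$.

\emph{Decoding.} Select the pattern with the largest estimate of $\max_{c,c'}\|R_c-R_{c'}\|_\infty=|\beta|$. Each difference is estimated to within $1/(20N)$, so the selected pattern has $|\beta|\ge0.9/N$. Thresholding at $1/(2N)$ therefore finds the support of each difference in \eqref{eq:diff}. This support is $\{\pi_i(c),\pi_i(c')\}$ if the two values differ, and is empty otherwise. As $\pi_i$ takes at least three values, $\pi_i(c)$ is the only point common to all the nonempty supports involving $c$. This determines $\pi_i$.

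If we never stop early, we recover all $k$ maps and output $f_\pi$ itself. A union bound over the $kN^{O(b+1)}$ estimates completes the proof.
\end{proof}

\end{document}
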